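\documentclass{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Hd}{\bar{H}_{\rm d}}
\newcommand{\HC}{\bar{H}^{\mathcal{C}}_{\rm c}}
\newcommand{\PC}{\bar{P}^{\mathcal{C}}_{\rm d}}
\newcommand{\HP}{H^{\mathcal{P}}_{\rm d}}
\newcommand{\PP}{P^{\mathcal{P}}_{\rm d}}

\begin{document}

\begin{frontmatter}
\title{A Short Stability Proof for Sampled-Data Primal-Dual Gradient Dynamics in Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Primal-dual gradient dynamics allow a model predictive controller to run without an online solver.
Moriyasu, Kawaguchi and Kashima gave a stability theorem for a sampled-data controller of this type.
It assumes a dissipative linear plant, a smooth strongly convex cost minimized at the origin, convex inequality constraints that hold strictly there, and a matrix inequality.
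Its first assertion, that small dual steps decrease a Lyapunov function, was derived from a full expansion of the controller's storage increment.
Its second, global asymptotic stability, was left without proof.
In this paper, we prove both by one short argument under the same assumptions.
The increment is evaluated only when the dual step is zero and when all states other than the inequality multiplier are zero; convexity and compactness do the rest.
Asymptotic stability holds for every non-summable choice of steps below a state-dependent threshold, and also for the explicit step-size formula of the original paper.
It does not hold for every choice that merely decreases the Lyapunov function, and the original backtracking algorithm can fail when a constraint is quadratic.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimization problem at every sampling instant.
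When the plant is fast and the processor is small, there may be no time to do so.
One remedy is to let an optimization algorithm evolve together with the plant and to apply its current iterate.
Stability must then be established for the interconnection of the two.

Primal-dual gradient (PDG) dynamics \cite{Feijer,Cherukuri} are a natural algorithm for this purpose.
They underlie dynamically embedded MPC \cite{Nicotra} and instant MPC \cite{Yoshida}, and have recently been studied in port-Hamiltonian form \cite{Schaft}.
These controllers, however, run in continuous time.
Sampled-data suboptimal MPC has been analyzed through contractivity \cite{Chen}, under hypotheses different from the dissipativity used for instant MPC.

This study concerns the sampled-data version of instant MPC due to Moriyasu, Kawaguchi and Kashima \cite{MKK}.
Their controller contains a scalar dual step size $\gamma_k$.
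Their main result \cite[Theorem~18]{MKK} states that, under a matrix inequality and the assumptions recalled in Section~3, (a) a quadratic function $V$ decreases for all sufficiently small $\gamma_k$, and (b) choosing such steps makes the origin globally asymptotically stable.
We know of no proof other than theirs.
It obtains (a) from a dissipation lemma \cite[Lemma~17 and Appendix~1]{MKK}, which expands the storage increment for all states and all step sizes and tracks three nonlinear coefficient functions.
Part (b) is treated as immediate.
However, Lyapunov arguments for discontinuous discrete-time systems need care \cite{Lazar}, and here strict decrease alone does not imply convergence.

Our main contribution is a proof of (a) and (b) that needs neither the dissipation lemma nor its coefficient functions.
We regard $\gamma$ as a control input and consider the largest decrease of $V$ that it can produce.
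To see that this decrease is positive, it suffices to look at two special cases.
When $\gamma=0$, the inequality constraints disappear from the dynamics.
When all states but their multiplier vanish, the cost and the plant disappear.
Convexity in $\gamma$ then gives a single inequality that contains both (a) and (b).

Part (b) must be read as a statement about suitably chosen steps, since it is false for arbitrarily small ones.
Separately from the main proof, we determine which steps below our threshold give convergence, and we examine the two step-size rules proposed in \cite{MKK}.

The ingredients have the following origins.
The function $V$ comes from \cite{Yoshida,MKK}.
The matrix inequality, the estimate at $\gamma=0$ and the distinction between the two kinds of states are contained in \cite{MKK}.
Treating a step size as the input of a control Lyapunov function \cite{Artstein} is the approach of Karafyllis and Gr\"une, and our closing summation is the standard one, as in \cite[Lemma~4.1]{KG}.
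Using the input where the drift does not dissipate goes back to Jurdjevic and Quinn \cite{JQ}, and asking for a fixed fraction of the available decrease is in the spirit of Armijo \cite{Armijo}.

Section~2 describes the control problem, and Section~3 recalls the controller and the stability condition.
Section~4 contains the proof, which is complete at the end of Section~4.2, followed by the discussion of step sizes.
Section~5 gives the counterexample for backtracking, and Section~6 concludes.

\paragraph*{Notation}
We write $[a;b]$ for stacked vectors, $(a)_i$ for the $i$-th entry, $\circ$ for the entrywise product, and $\norm{\cdot}$ for the Euclidean or induced norm.
Inequalities and maxima of vectors are entrywise.
For $b\geq0$, the $i$-th entry of $[a]^+_b$ is $(a)_i$ if $(b)_i>0$ and $\max(0,(a)_i)$ if $(b)_i=0$.
The columns of $\nabla g$ are the gradients of the entries of $g$.

\section{Problem Statement}

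The plant $\dot{x}=A_{\rm c}x+B_{\rm c}u$, with $x\in\R^n$ and $u\in\R^m$, is sampled with period $\Delta t>0$ and driven through a zero-order hold.
At the sampling instants it obeys
\begin{align*}
\mathcal{P}_{\rm d}:\quad x_{k+1}=A_{\rm d}x_k+B_{\rm d}u_k,
\end{align*}
where $A_{\rm d}=e^{A_{\rm c}\Delta t}$ and $B_{\rm d}=\int_0^{\Delta t}e^{A_{\rm c}t}B_{\rm c}\,{\rm d}t$.
Let $A_h,B_h$ be the corresponding matrices for a prediction step $\Delta\tau>0$.

\begin{prob}\label{ocp}
(Optimal control problem)
Given $x$, minimize $f(w)$ subject to
\begin{align*}
g(w)\leq0,\qquad h(w;x):=Cw+Dx=0.
\end{align*}
\end{prob}
Here $w=[\hat{u}_0;\ldots;\hat{u}_{N-1};\hat{x}_1;\ldots;\hat{x}_N]$ collects the predicted inputs and states.
The function $h$ stacks the residuals $\hat{x}_{j+1}-A_h\hat{x}_j-B_h\hat{u}_j$, with $\hat{x}_0=x$, and any further linear equality constraints.
The matrix $E$ is defined by $Ew=\hat{u}_0$.

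\section{Preliminaries}

This section recalls the setting of \cite{MKK}.

\subsection{Assumptions}

\begin{assum}\label{ass_plant}
(Plant)
There are a matrix $\HP$, whose upper-left $n\times n$ block is negative definite, and a matrix $\PP\succeq0$ such that, for all $x,u$,
\begin{align*}
&\tfrac12\norm{A_{\rm d}x+B_{\rm d}u}^2-\tfrac12\norm{x}^2\\
&\qquad\leq\Delta t\,[x;u]^\T(\HP+\Delta t\PP)[x;u].
\end{align*}
\end{assum}

\begin{assum}\label{ass_prob}
(Control problem)
The function $f$ is $\sigma$-strongly convex, $\nabla f$ is $\rho$-Lipschitz, and $\nabla f(0)=0$.
The function $g$ is convex and differentiable, and $g(0)<0$.
The initial multiplier of the controller below satisfies $\mu_0\geq0$.
\end{assum}
In particular, $w^\T\nabla f(w)\geq\sigma\norm{w}^2$ and $\norm{\nabla f(w)}\leq\rho\norm{w}$.
Also, $\nabla g$ is continuous, as is the gradient of every differentiable convex function \cite[Corollary~25.5.1]{Rockafellar}.

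\subsection{Discrete-time Instant MPC}

Fix $\alpha,\zeta>0$ and $\beta\geq0$, and put $\kappa:=1+2\alpha\beta$, $\tau:=(1+\alpha\beta)^{-1}$ and $s:=\zeta\Delta t$.
We omit the time index and mark the next value by a superscript $+$.
The controller $\mathcal{C}_{\rm d}$ is $u=Ew$ with
\begin{align*}
w^+&=w-s\nabla f(w)-\gamma s\nabla g(w)(\bar{\eta}\circ\mu)\\
&\qquad-\kappa C^\T\bigl(s\lambda+\beta(\lambda^+-\lambda)\bigr),\\
\mu^+&=\mu+\gamma s\,\bar{\eta}\circ[g(w)]^+_\mu,\\
\lambda^+&=\lambda+s\tau\bigl(h(w;x)-\alpha\lambda\bigr).
\end{align*}
The step size $\gamma=\gamma_k\in(0,1]$ is chosen at each instant.
The vector $\bar{\eta}$ keeps $\mu$ nonnegative: with $y:=s[g(w)]^+_\mu$,
\begin{align*}
(\bar{\eta})_i:=\begin{cases}1&\text{if }(\mu+y)_i\geq0,\\ -(\mu)_i/(y)_i&\text{otherwise.}\end{cases}
\end{align*}

\subsection{Stability Condition}

Let $z:=[w;x;\lambda]$, define $\bar{W}$ by $\bar{W}z=[x;Ew]$, and put
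\begin{align*}
X:=\tau\kappa C^\T\mat{\beta C&\beta D&I},\quad Y:=\tau\mat{C&D&-\alpha I}.
\end{align*}
Let $\bar{P}$ be any symmetric matrix such that
\begin{align}
\norm{\nabla f(w)+Xz}^2\leq z^\T\bar{P}z\quad\text{for all }z.\label{Pbar}
\end{align}
Expanding the square shows that $(\rho^2+2\rho\norm{X})I+X^\T X$ is one.
Set $\PC:=\frac12(\bar{P}+Y^\T Y)$ and
\begin{align*}
\HC:=\mat{-\sigma I-\tau\kappa\beta C^\T C&-\frac{\tau\kappa\beta}{2}C^\T D&-\tau\alpha\beta C^\T\\
-\frac{\tau\kappa\beta}{2}D^\T C&O&\frac{\tau}{2}D^\T\\
-\tau\alpha\beta C&\frac{\tau}{2}D&-\tau\alpha I}.
\end{align*}
Since $\tau-\tau\kappa=-2\tau\alpha\beta$, a comparison of blocks gives
\begin{align}
z^\T\HC z=-\sigma\norm{w}^2-w^\T Xz+\lambda^\T Yz.\label{form}
\end{align}
The stability condition is that, for some $\delta>0$,
\begin{align}
\Hd:=\HC+s\PC+\delta\bar{W}^\T(\HP+\Delta t\PP)\bar{W}\prec0.\label{lmi}
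\end{align}
The closed-loop state $\xi:=(z,\mu)$ ranges over the closed set $\Xi:=\{\xi:\mu\geq0\}$.
We use
\begin{align*}
V(\xi):=\tfrac12\bigl(\norm{w}^2+\norm{\mu}^2+\norm{\lambda}^2+\delta\zeta\norm{x}^2\bigr)
\end{align*}
and $\Delta V_k:=V(\xi_{k+1})-V(\xi_k)$.
Global asymptotic stability of the origin means Lyapunov stability together with $\xi_k\to0$ for every $\xi_0\in\Xi$.

\section{Method}

\subsection{Closed-loop System}

We first write the feedback system in a form that is visibly continuous.
If $(\mu)_i=0$, then $(\bar{\eta})_i=1$.
If $(\mu)_i>0$, then
\begin{align}
(\bar{\eta})_i=(\mu)_i\big/\max\bigl((\mu)_i,-s(g(w))_i\bigr).\label{eta}
\end{align}
In both cases $(\bar{\eta}\circ y)_i=\max(s(g(w))_i,-(\mu)_i)$.
With $p:=\bar{\eta}\circ\mu$, $v:=\nabla f(w)+Xz$ and the identity $1-\alpha\beta\tau=\tau$, the system $(\mathcal{P}_{\rm d},\mathcal{C}_{\rm d})$ becomes
\begin{align}
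\begin{aligned}
w^+&=w-sv-\gamma s\nabla g(w)p,\\
\mu^+&=\mu+\gamma\max(sg(w),-\mu),\\
\lambda^+&=\lambda+sYz,\qquad x^+=A_{\rm d}x+B_{\rm d}Ew.
\end{aligned}\label{loop}
\end{align}
The entry $(p)_i$ is continuous where $(\mu)_i>0$ by (\ref{eta}), and where $(\mu)_i=0$ because $0\leq p\leq\mu$.
Thus $\xi^+$ is continuous in $(\xi,\gamma)$ and affine in $\gamma$.
It follows that
\begin{align*}
\phi(\xi,\gamma):=V(\xi^+)-V(\xi)
\end{align*}
is \emph{continuous on $\Xi\times\R$ and convex in $\gamma$}.
Note also that $\xi=0$ gives $\xi^+=0$, and that $\xi^+\in\Xi$ for $\gamma\in[0,1]$.

\subsection{Stability Analysis}

\begin{thm}\label{main}
Let Assumptions~\ref{ass_plant} and \ref{ass_prob} and condition (\ref{lmi}) hold.
Then there is a function $\bar{\gamma}:\Xi\to(0,1]$ with the following properties, where $\bar{\gamma}_k:=\bar{\gamma}(\xi_k)$.
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
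\item For every $\gamma_k\in(0,\bar{\gamma}_k]$ we have $\Delta V_k\leq0$, with equality if and only if $\xi_k=0$.
\item The origin of $(\mathcal{P}_{\rm d},\mathcal{C}_{\rm d})$ is globally asymptotically stable for $\gamma_k=c\bar{\gamma}_k$ with any fixed $c\in(0,1]$, and more generally for every choice of $\gamma_k\in(0,\bar{\gamma}_k]$ with $\sum_k\gamma_k/\bar{\gamma}_k=\infty$.
\end{enumerate}
\end{thm}
\begin{pf}
At $\gamma=0$, the multiplier $\mu$ does not move.
By (\ref{Pbar}), (\ref{form}) and Assumption~\ref{ass_plant},
\begin{align}
\phi(\xi,0)&=s(\lambda^\T Yz-w^\T v)+\tfrac{s^2}{2}\bigl(\norm{v}^2+\norm{Yz}^2\bigr)\nonumber\\
&\qquad+\tfrac{\delta\zeta}{2}\bigl(\|x^+\|^2-\norm{x}^2\bigr)\ \leq\ s\,z^\T\Hd z.\label{slice1}
\end{align}
At $z=0$, (\ref{loop}) gives $z^+=O(\gamma)$, so that
\begin{align}
\phi(\xi,\gamma)=\gamma\,\mu^\T\max(sg(0),-\mu)+O(\gamma^2).\label{slice2}
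\end{align}
The right side of (\ref{slice1}) is negative if $z\neq0$.
That of (\ref{slice2}) is negative for small $\gamma>0$ if $\mu\neq0$, because $g(0)<0$.
Hence the largest available decrease
\begin{align*}
M(\xi):=-\min_{0\leq\gamma\leq1}\phi(\xi,\gamma)
\end{align*}
is positive for every $\xi\neq0$.
It is continuous, because $\phi$ is continuous and $[0,1]$ is compact.

Let $\bar{\gamma}(\xi)$ be the largest $\gamma\in[0,1]$ with $\phi(\xi,\gamma)\leq-M(\xi)/2$.
It equals $1$ at $\xi=0$ and is positive elsewhere by continuity in $\gamma$.
Since $\phi(\xi,0)\leq0$, convexity gives
\begin{align}
\Delta V_k\leq-\frac{\gamma_k}{2\bar{\gamma}_k}M(\xi_k)\qquad(0<\gamma_k\leq\bar{\gamma}_k).\label{key}
\end{align}
This proves (a), and also Lyapunov stability, as $V$ is a positive definite quadratic form.

If $V(\xi_k)$ decreased to a limit $\ell>0$, the trajectory would stay in the compact set $\{\xi\in\Xi:\ell\leq V(\xi)\leq V(\xi_0)\}$, on which $M$ has a positive minimum.
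Summing (\ref{key}) with $\sum_k\gamma_k/\bar{\gamma}_k=\infty$ would give $V(\xi_k)\to-\infty$.
Therefore $V(\xi_k)\to0$, which proves (b).
\end{pf}

\subsection{Additional Considerations}

The wording of \cite[Theorem~18(b)]{MKK} places no lower bound on the steps.
The next result shows what an arbitrary choice in (a) achieves, and that the divergence condition in Theorem~\ref{main} cannot be removed.

\begin{prop}\label{sharp}
Under the hypotheses of Theorem~\ref{main}, let $\bar{\gamma}$ be as in its proof and let $\gamma_k\in(0,\bar{\gamma}_k)$ be arbitrary.
Then $z_k\to0$.
If $\mu_0\neq0$, then $\mu_k\to0$ if and only if $\sum_k\gamma_k=\infty$.
\end{prop}
\begin{pf}
Since $-M(\xi)\leq\phi(\xi,0)\leq0$, the convex function $\phi(\xi,\cdot)$ is at most $\phi(\xi,0)/2$ at both ends of $[0,\bar{\gamma}(\xi)]$.
Hence $\Delta V_k\leq\frac{s}{2}z_k^\T\Hd z_k$, and $\sum_k\norm{z_k}^2<\infty$.

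If $\sum_k\gamma_k=\infty$, Theorem~\ref{main}(b) applies because $\bar{\gamma}_k\leq1$.
If $\sum_k\gamma_k<\infty$, then $\prod_k(1-\gamma_k)>0$.
Since (\ref{loop}) gives $\mu_{k+1}\geq(1-\gamma_k)\mu_k$, a nonzero $\mu_0$ cannot then be driven to zero.
\end{pf}
The last argument applies to every summable sequence in $(0,1)$.
Thus no other definition of the threshold would make (b) true for all steps below it.

Two concrete rules for $\gamma_k$ are proposed in \cite[Section~4.3]{MKK}.
The first is $\gamma_k=\min(1,c\hat{\gamma}_k)$, where $\hat{\gamma}_k$ is the positive root of a quadratic upper bound for $\Delta V_k$.
With the coefficients of \cite[Appendix~1]{MKK}, that bound keeps the $\gamma$-dependent terms of $\phi$ exactly, so in our notation it is
\begin{align}
\psi(\xi,\gamma)=\phi(\xi,\gamma)-\phi(\xi,0)+s\,z^\T\Hd z.\label{psi}
\end{align}
Our argument covers this rule as well.

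\begin{prop}\label{root}
Under the hypotheses of Theorem~\ref{main}, let $\psi$ be either (\ref{psi}) or $\phi$ itself, and let $c\in(0,1)$.
Put $\hat{\gamma}_k:=\sup\{\gamma\geq0:\psi(\xi_k,\gamma)\leq0\}$, which may be infinite.
Then $\gamma_k=\min(1,c\hat{\gamma}_k)$ is positive and makes the origin globally asymptotically stable.
\end{prop}
\begin{pf}
The function $\psi\geq\phi$ is continuous, convex in $\gamma$, and satisfies the bound in (\ref{slice1}) and the expansion (\ref{slice2}).
Hence $\tilde{M}(\xi):=-\min_{0\leq\gamma\leq1}\psi(\xi,\gamma)$ is continuous, and positive for $\xi\neq0$.
At $\xi_k=0$ the rule gives $\gamma_k=1$.
For $\xi_k\neq0$, let $\gamma^*$ attain the minimum.
Then $\hat{\gamma}_k>\gamma^*$, so $\gamma_k>0$ and $\gamma_k\geq c\gamma^*$.
Moreover, $\psi(\xi_k,\cdot)\leq0$ at $0$ and at $\gamma_k/c$.

If $\gamma_k\leq\gamma^*$, write $\gamma_k$ as a convex combination of $\gamma^*$ and $0$; the weight of $\gamma^*$ is at least $c$.
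Otherwise use $\gamma^*$ and $\gamma_k/c$; the weight of $\gamma^*$ is at least $1-c$.
Thus $\Delta V_k\leq-\min(c,1-c)\tilde{M}(\xi_k)$, and the argument following (\ref{key}) applies.
\end{pf}

\begin{rem}
The function $\phi(\xi_k,\cdot)$ is a polynomial of degree at most two.
The steps of Theorem~\ref{main}, and those of Proposition~\ref{root} with $\psi=\phi$, can therefore be computed without iteration from the values of $\Delta V_k$ at $\gamma=0,\frac12,1$.
\end{rem}

\section{Example}

The second rule, \cite[Algorithm~1]{MKK}, takes the first of $1,c,c^2,\ldots$ for which $\Delta V_k<0$.
It may accept steps whose decrease is an arbitrarily small fraction of $M(\xi_k)$, and this can prevent convergence.
Consider
\begin{align}
\begin{aligned}
&\dot{x}=-x+u,\quad N=2,\quad\Delta\tau=1,\\
&f(w)=\tfrac12\norm{w}^2,\quad g(w)=\norm{w}^2-1,\\
&\alpha=\zeta=\delta=1,\quad\beta=0,
\end{aligned}\label{data}
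\end{align}
with scalar $x,u$ and no additional equality constraints.

\begin{prop}\label{counter}
For the data (\ref{data}) and every sufficiently small $\Delta t$, the hypotheses of Theorem~\ref{main} hold.
Nevertheless, there is a trajectory with $\gamma_k=1$ and $\Delta V_k<0$ for all $k$ along which $\norm{w_k}\to1$.
\end{prop}
The proof is in the Appendix.
Backtracking accepts its first trial at every instant of this trajectory, so it does not make the origin globally asymptotically stable.
The example uses a quadratic constraint and special initial states.
It does not conflict with the simulations in \cite{MKK}, whose constraints are affine.

\section{Conclusion}

We proved the stability theorem for sampled-data instant MPC under its original assumptions, using two evaluations of the Lyapunov increment and one convexity inequality.
The argument supplies the convergence proof, requires a divergence condition on the steps that cannot be dropped, and validates the explicit step-size formula of \cite{MKK}.
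Backtracking on strict decrease alone is not sufficient for general convex constraints.
We have not determined whether it is sufficient when all constraints are affine.

\begin{thebibliography}{99}

\bibitem{Armijo}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial derivatives.
{\em Pacific Journal of Mathematics}, 16(1):1--3, 1966.

\bibitem{Artstein}
Z.~Artstein.
Stabilization with relaxed controls.
{\em Nonlinear Analysis}, 7(11):1163--1173, 1983.

\bibitem{Chen}
Y.~Chen, F.~Bullo, and E.~Dall'Anese.
Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC.
arXiv:2505.18336, 2025.

\bibitem{Cherukuri}
A.~Cherukuri, E.~Mallada, and J.~Cort\'es.
Asymptotic convergence of constrained primal-dual dynamics.
{\em Systems \& Control Letters}, 87:10--15, 2016.

\bibitem{Feijer}
D.~Feijer and F.~Paganini.
Stability of primal-dual gradient dynamics and applications to network optimization.
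{\em Automatica}, 46(12):1974--1981, 2010.

\bibitem{GH}
J.~Guckenheimer and P.~Holmes.
{\em Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}.
Springer, 1983.

\bibitem{JQ}
V.~Jurdjevic and J.~P. Quinn.
Controllability and stability.
{\em Journal of Differential Equations}, 28(3):381--389, 1978.

\bibitem{KG}
I.~Karafyllis and L.~Gr\"une.
Feedback stabilization methods for the numerical solution of systems of ordinary differential equations.
arXiv:0811.0061, 2008.

\bibitem{Lazar}
M.~Lazar, W.~P. M.~H. Heemels, and A.~R. Teel.
Lyapunov functions, stability and input-to-state stability subtleties for discrete-time discontinuous systems.
{\em IEEE Transactions on Automatic Control}, 54(10):2421--2425, 2009.

\bibitem{MKK}
R.~Moriyasu, S.~Kawaguchi, and K.~Kashima.
Sampled-data primal-dual gradient dynamics in model predictive control.
arXiv:2401.05100, 2024.

\bibitem{Nicotra}
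M.~M. Nicotra, D.~Liao-McPherson, and I.~V. Kolmanovsky.
Embedding constrained model predictive control in a continuous-time dynamic feedback.
arXiv:1709.06499, 2017.

\bibitem{Rockafellar}
R.~T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Schaft}
A.~van der Schaft.
Suboptimal control by primal-dual gradient dynamics.
arXiv:2606.18818, 2026.

\bibitem{Yoshida}
K.~Yoshida, M.~Inoue, and T.~Hatanaka.
Instant MPC for linear systems and dissipativity-based stability analysis.
arXiv:1903.00680, 2019.

\end{thebibliography}

\appendix
\section*{Appendix \ Proof of Proposition~\ref{counter}}
\begin{pf}
Here $s=\Delta t$ and $\tau=\kappa=1$, and Assumption~\ref{ass_prob} holds with $\sigma=\rho=1$.
The sampled plant is $x^+=x+\theta(u-x)$ with $\theta:=1-e^{-s}$.
Assumption~\ref{ass_plant} holds with equality when $\HP$ and $\PP$ are the matrices of the forms $(\theta/s)x(u-x)$ and $\frac12(\theta/s)^2(u-x)^2$.
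Fix $\bar{P}$ independently of $s$.
As $s\to0$, the form $z^\T\Hd z$ tends to
\begin{align*}
-\norm{z}^2+\lambda^\T Dx+xEw\leq-\bigl(1-1/\sqrt{2}\bigr)\norm{z}^2,
\end{align*}
where we used $\norm{D}=e^{-1}$ and $\norm{E}=1$.
So (\ref{lmi}) holds for all small $s$.
We also take $s<1/2$.

Since $w\in\R^4$ and $C,E$ have three rows in total, $\ker C\cap\ker E\neq\{0\}$.
Take $w$ in this subspace, $x=0$, $\lambda=0$ and $\gamma=1$, and put $r:=\norm{w}^2$.
As long as $\mu+s(r-1)>0$, we have $\bar{\eta}=1$, and (\ref{loop}) gives $x^+=0$, $\lambda^+=0$ and $w^+=(1-s-2s\mu)w$.
Hence
\begin{align*}
r^+=(1-s-2s\mu)^2r,\qquad\mu^+=\mu+s(r-1).
\end{align*}
This planar map has the fixed point $(1,\mu_*)$ with $\mu_*:=1/s-1/2>1$, near which the proviso holds.
Its Jacobian there is
\begin{align*}
\mat{1&4s\\s&1},
\end{align*}
with eigenvalues $1\pm2s$; the eigenvector for $1-2s$ is $[-2;1]$.

We use the stable manifold theorem \cite[Section~1.4]{GH} in the following form.
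If the Jacobian of a smooth planar map at a fixed point has eigenvalues $0<\nu_1<1<\nu_2$, then some $C^1$ arc through that point, tangent to the eigenvector of $\nu_1$, is mapped into itself.
Parametrize this arc by $t:=\mu-\mu_*$, so that $r=1-2t+o(t)$.
On it,
\begin{align*}
t^+&=(1-2s)t+o(t),\\
V&=\tfrac12(r+\mu^2)=\tfrac12(1+\mu_*^2)+(\mu_*-1)t+o(t).
\end{align*}
For small $t_0>0$, the sequence $t_k$ is therefore positive and decreases to zero, and
\begin{align*}
\Delta V_k=-2s(\mu_*-1)t_k+o(t_k)<0
\end{align*}
for every $k$, while $r_k\to1$.
\end{pf}

\end{document}
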